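# The Joint Sample and Linear Minimization Complexity of Stochastic Generalized Conditional Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many stochastic gradients and linear minimizations are jointly needed to minimize $f(x)+g(Tx)+h(x)$ subject to $Ax=b$ in a Hilbert space. The functions are convex and a saddle point exists. The function $f$ obeys a Frank–Wolfe curvature bound with a quasi-concave modulus, $g$ has bounded subgradients, and $h$ has a weakly compact domain and is known through a linear minimization oracle.

For unbiased samples of bounded variance, each evaluated at a single point, we find the dimension-free minimax expected error of randomized methods with $n$ linear minimizations and $m$ samples, up to universal constants. With a finite curvature constant, and without $g$ and $A$, accuracy $\varepsilon$ requires $n\gtrsim\varepsilon^{-1}$, $m\gtrsim\varepsilon^{-2}$ and $nm\gtrsim\varepsilon^{-4}$, and these conditions suffice. The two optimal counts therefore cannot be attained together. The hard instances have Gaussian noise whose covariance depends on the query point.

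We then show that the product condition disappears when the method can simulate a symmetric random vector that dominates the noise in the convex order. For $n\le m$ and exact linear minimization, adding such noise to the search direction gives a statistical error bounded by a mean width of the domain. For Gaussian noise this term is optimal on every domain.

## 1 Introduction

### 1.1 Problem Statement

Our subject is the composite problem

$$\min_{x\in\mathcal H_p}\ \{\Phi(x):=f(x)+g(Tx)+h(x)\ :\ Ax=b\}.\tag{$\mathscr P$}$$

Here $\mathcal H_p,\mathcal H_v,\mathcal H_d$ are separable real Hilbert spaces, $T:\mathcal H_p\to\mathcal H_v$ and $A:\mathcal H_p\to\mathcal H_d$ are bounded linear operators, and $f,g,h$ are convex. A method can draw noisy gradients of $f$, evaluate the proximal mapping of $g$, and call a linear minimization oracle (LMO),

$$\operatorname{lmo}(z)\in\operatorname*{Argmin}_{s}\ \{h(s)+\langle z,s\rangle\}.$$

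The set $\mathcal C=\operatorname{dom}h$ has diameter at most $D$. The smoothness of $f$ is measured along segments of $\mathcal C$, without a norm:

$$f(x+\gamma(s-x))\le f(x)+\gamma\langle\nabla f(x),s-x\rangle+\gamma\kappa(\gamma)\qquad(x,s\in\mathcal C,\ 0<\gamma\le1).\tag{1}$$

The case $\kappa(\gamma)=K\gamma$ is the usual curvature assumption for the Frank–Wolfe algorithm [7].

Silveti-Falls, Molinari and Fadili introduced CGALP for $(\mathscr P)$ in [15], and its stochastic version ICGALP in [16]. They handle noise in two ways. Increasing batches preserve the deterministic step sizes but use many samples. Averaged gradients use one sample per iteration but need more iterations. We ask whether this tension comes from their algorithm or from the problem.

### 1.2 Contribution and prior work

Throughout, $\kappa$ is nondecreasing and $\kappa(\gamma)/\gamma$ is nonincreasing. The constant $G$, defined in (A.4), measures the size of $g\circ T$ and of the constraint. The error controls both the objective value and feasibility. All bounds hold in expectation, for budgets fixed in advance.

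**The minimax error.** Suppose the samples are unbiased with variance at most $\sigma^2$, and each is evaluated at one point. Theorem 4.10 shows that the minimax error over all dimensions, with $n$ LMO calls and $m$ samples, is within universal constants of

$$\mathcal R(n,m):=\frac{GD}{\sqrt n}+\frac{\sigma D}{\sqrt m}+\min_{1\le N\le n\wedge m}\Big\{\kappa(1/N)+\frac{\sigma DN}{\sqrt{nm}}\Big\},\tag{2}$$

where $N$ is an integer. The lower bound covers arbitrary randomized methods, with no span condition and no restriction on query points. The last term couples the budgets. For $\kappa(\gamma)=K\gamma$, accuracy $\varepsilon$ forces $nm\gtrsim K^2\sigma^2D^2/\varepsilon^4$.

**Removing the coupling.** Suppose instead that the method can simulate a symmetric random vector $V$ which dominates the noise in the convex order at every point of $\mathcal C$. For $n\le m$, Theorem 4.12 gives the error bound

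$$4\kappa(1/n)+\frac{3GD}{\sqrt n}+12\,\mathbb E\sup_{x\in\mathcal C}\Big\langle\frac1m\sum_{i=1}^mV_i,\,x\Big\rangle,$$

where the $V_i$ are independent copies of $V$. The last term involves no norm. For Gaussian noise it is necessary on every set $\mathcal C$, even for linear objectives.

**Earlier upper bounds.** We list complexities as pairs $(n,m)$.

- Mini-batch Frank–Wolfe attains $(\varepsilon^{-1},\varepsilon^{-3})$ [6].
- Averaged gradients give $(\varepsilon^{-3},\varepsilon^{-3})$ [12], also for composite problems [11].
- Conditional gradient sliding attains $(\varepsilon^{-1},\varepsilon^{-2})$ [10], with constants that depend on a Lipschitz constant of $\nabla f$.
- The pair $(\varepsilon^{-2},\varepsilon^{-2})$ is known for Lipschitz objectives that can be queried outside $\mathcal C$ [4, 17], and with richer access to smooth sample losses [22].

Condition (1) controls none of the additional constants in the last two items.

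**Earlier lower bounds.** Lower bounds on LMO calls alone appear in [7, 9, 23] and, for arbitrary randomized methods, in [13]. The papers [2, 19] relate regret to the LMO budget in adversarial online learning, where the loss changes between rounds. Our bound concerns a single objective and couples the LMO budget to the sample budget.

**Borrowed ideas.** Our algorithm smooths $g$ and the constraint as in [21]. Its first direction rule is a variant of sliding [10]. Its second combines the averaged conditional gradient method of [9] with perturbed leaders and random playout [1, 8, 14]. The lower bound hides a chain in random directions as in [20], and puts the noise at the front of the chain as in [3]. Rounded simplices whose vertices are exposed one at a time appear in [13]. The new step is Lemma 4.6, which shows that each link of the chain costs either many LMO calls or many samples.

### 1.3 Organization

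Section 2 fixes notation. Section 3 gives the algorithm, the assumptions and the oracle model. Section 4 proves the upper and lower bounds. Section 5 applies them to specific sampling schemes, and Section 6 concludes.

## 2 Notation and Preliminaries

We write $\Gamma_0(\mathcal H)$ for the proper, convex, lower semicontinuous functions on $\mathcal H$, and $\iota_{\mathcal S}$ for the indicator of a set $\mathcal S$. The conjugate of $\varphi$ is $\varphi^*$. Its Moreau envelope is $\varphi^\beta(u)=\min_{u'}\{\varphi(u')+\|u-u'\|^2/(2\beta)\}$.

**Proposition 2.1.** *Let $\varphi\in\Gamma_0(\mathcal H)$ and $\beta>0$. Then*

$$\varphi^\beta(u)=\max_y\Big\{\langle y,u\rangle-\varphi^*(y)-\frac\beta2\|y\|^2\Big\}.$$

*The maximum is attained at $\nabla\varphi^\beta(u)=(u-\operatorname{prox}_{\beta\varphi}(u))/\beta$, which is $1/\beta$-Lipschitz in $u$. If $y\in\partial\varphi(u)$, then $\varphi(u)\le\varphi^\beta(u)+\beta\|y\|^2/2$.*

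*Proof.* See [5, Chapters 12–14]. The last claim follows by inserting $y$ in the maximum. ∎

**Lemma 2.2.** *For probability measures $P,Q$ and an event $E$,*

$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.$$

*Proof.* Apply the data processing inequality to the indicator of $E$, and bound the binary entropy by $\log2$. ∎

**Definition 2.3.** A *modulus* is a nondecreasing function $\kappa:\,]0,1]\to\mathbb R_+$ such that $\kappa(\gamma)/\gamma$ is nonincreasing.

Every modulus satisfies

$$\kappa(\gamma)\ge\kappa(\gamma')\min\{1,\gamma/\gamma'\}.\tag{3}$$

**Remark 2.4.** The $(F,\zeta)$-smoothness of [15, 16], with constant $K$, implies (1) with $\kappa(\gamma)=K\zeta(\gamma)/\gamma$. Conversely, (1) is $(F,\zeta)$-smoothness with $F=f$. The only restriction we add is that $\kappa$ be a modulus. This holds for $\kappa(\gamma)=K\gamma^\tau$ with $0<\tau\le1$.

**Definition 2.5.** Let $V$ be a symmetric integrable random vector in $\mathcal H_p$. It is an *envelope* of a centered random vector $\xi$ if $\mathbb E\varphi(\xi)\le\mathbb E\varphi(V)$ for every convex Lipschitz function $\varphi$. With independent copies $V_i$ of $V$, we set

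$$w_m:=\mathbb E\sup_{x\in\mathcal C}\Big\langle\frac1m\sum_{i=1}^mV_i,\,x\Big\rangle.$$

The number $w_m$ is unchanged by translating $\mathcal C$. It is nonincreasing in $m$, because a mean of $m+1$ vectors is the average of its leave-one-out means. Also $w_m\le D(\mathbb E\|V\|^2/m)^{1/2}$, and $w_m=w_1/\sqrt m$ when $V$ is Gaussian.

## 3 Algorithm and Assumptions

The algorithm runs $N$ epochs of $\ell$ iterations. Iteration $k$ belongs to epoch $j=\lceil k/\ell\rceil$. We set

$$a_k=j,\qquad W_k=\sum_{i=1}^ka_i,\qquad\gamma_k=\frac{a_k}{W_k},\qquad\beta_k=\frac\beta{W_k},\qquad\rho_k=\rho W_k,$$

together with $W_0=0$, $W=W_{N\ell}$ and $S=(\sum_{k\le N\ell}a_k^2)^{1/2}$.

> **Algorithm 1.** *Input:* $x_0\in\mathcal C$, integers $N,\ell,B\ge1$, and $\beta,\rho>0$.
>
> For $k=1,\dots,N\ell$:
>
> 1. If $k$ starts epoch $j$, let $\widehat\nabla_j$ be the mean of $B$ gradient samples at $x_{k-1}$.
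> 2. Set $p_k=T^*\big(Tx_{k-1}-\operatorname{prox}_{\beta_kg}(Tx_{k-1})\big)/\beta_k+\rho_kA^*(Ax_{k-1}-b)$ and $z_k=\widehat\nabla_j+p_k$.
> 3. Compute $s_k$ by Rule I or Rule II.
> 4. Set $x_k=x_{k-1}+\gamma_k(s_k-x_{k-1})$.
>
> *Output:* $\hat x=x_{N\ell}$.

**Rule I (proximal correction).** Fix $\eta\ge0$ and let $v_1=x_0$. In epoch $j$, start from $u_1=v_j$. For $t=1,\dots,\ell$ and $k=(j-1)\ell+t$, set

$$s_k=\operatorname{lmo}\big(z_k+\eta(u_t-v_j)\big),\qquad u_{t+1}=u_t+\frac{s_k-u_t}\ell.$$

At the end of the epoch, set $v_{j+1}=\frac1\ell\sum_{t=1}^\ell u_t$.

We allow this rule to be inexact. The direction may carry an additional error $\lambda_k$, for instance from the proximal step, and $s_k\in\mathcal C$ may be optimal only up to an additive error $\lambda^s_k\ge0$.

**Rule II (simulated noise).** Let $Z_k=\sum_{i\le k}a_iz_i$. Draw a fresh copy $P_k$ of $P=\frac{2N}B\sum_{i=1}^mV_i$, and set

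$$s_k=\operatorname{lmo}\big((Z_k+P_k)/W_k\big).$$

Both rules use $N\ell$ LMO calls and $NB$ samples. All the points $x_k,u_t,v_j$ lie in $\mathcal C$. We write $\nabla_j=\nabla f(x_{(j-1)\ell})$ and $\xi_j=\widehat\nabla_j-\nabla_j$.

### 3.1 Assumptions

#### 3.1.1 Assumptions on the functions

- **(A.1)** $f,h\in\Gamma_0(\mathcal H_p)$ and $g\in\Gamma_0(\mathcal H_v)$. The set $\mathcal C$ is weakly compact, with diameter at most $D>0$.
- **(A.2)** $f$ is differentiable on an open set containing $\mathcal C$ and satisfies (1) for a modulus $\kappa$.
- **(A.3)** For each $x\in\mathcal C$, the set $\partial g(Tx)$ has an element of norm at most $M$.
- **(A.4)** The Lagrangian $\mathcal L(x,\mu)=\Phi(x)+\langle\mu,Ax-b\rangle$ has a saddle point $(x^\star,\mu^\star)$ with $\|\mu^\star\|\le\Lambda$, and $M\|T\|+\Lambda\|A\|\le G$.

We measure accuracy by

$$\operatorname{Err}(x):=\Phi(x)-\Phi(x^\star)+2\Lambda\|Ax-b\|,$$

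which is $+\infty$ outside $\mathcal C$. Since $\Phi(x)-\Phi(x^\star)\ge-\Lambda\|Ax-b\|$, this quantity bounds each of $|\Phi(x)-\Phi(x^\star)|$, $\Lambda\|Ax-b\|$ and $\mathcal L(x,\mu^\star)-\mathcal L(x^\star,\mu^\star)$.

#### 3.1.2 Assumptions on the parameters and error terms

- **(P.1)** $\beta=\|T\|DS/M$ and $\rho=2\Lambda/(\|A\|DS)$. If $M\|T\|=0$ or $\Lambda\|A\|=0$, the corresponding term of $\operatorname{Err}$ vanishes on $\mathcal C$, and we omit its contribution to $p_k$.
- **(E.1)** A sample at $x\in\mathcal C$ equals $\nabla f(x)+\xi$, where $\xi$ is a fresh draw from a centered law that may depend on $x$.
- **(E.2)** At each $x\in\mathcal C$, $\mathbb E\|\xi\|^2\le\sigma^2$.
- **(E.3)** The method can draw copies of a random vector $V$ that is an envelope of $\xi$ at each $x\in\mathcal C$. These draws do not count as gradient samples.

Assumptions (E.2) and (E.3) are alternatives.

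#### 3.1.3 Assumptions on the methods

A *method* knows the spaces, a point $x_0\in\mathcal C$, the data $g,T,A,b$, the modulus $\kappa$ and the constants above. It makes at most $n$ LMO calls and draws at most $m$ samples, in any order and at any points. Its queries and output are measurable functions of a random seed and the previous answers. The LMO is a Borel map that belongs to the instance. We define

$$\mathcal E(n,m):=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\operatorname{Err}(\hat x),$$

where the instances satisfy (A.1)–(A.4), (E.1) and (E.2) with given $\kappa,D,G,\sigma$.

All our hard instances for $\mathcal E$ are finite-dimensional. In each of them $f$ is convex and differentiable everywhere, and (E.1) and (E.2) hold everywhere. Thus the lower bounds do not rely on poor answers outside $\mathcal C$.

## 4 Main Results

### 4.1 Preparatory Results

The next two lemmas hold for any choice of points $s_k\in\mathcal C$.

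**Lemma 4.1.** *Let $\varphi$ be proper, convex and lower semicontinuous, and let $U$ be a bounded linear operator with $Ux^\star\in\operatorname{dom}\varphi$. For $\alpha>0$, put $y_k=\nabla\varphi^{\alpha/W_k}(Ux_{k-1})$. Then*

$$W\varphi^{\alpha/W}(U\hat x)\le W\varphi(Ux^\star)+\sum_ka_k\langle U^*y_k,s_k-x^\star\rangle+\frac{\|U\|^2D^2S^2}{2\alpha}.$$

*Proof.* Let $\Theta_k=W_k\varphi^{\alpha/W_k}(Ux_k)$ and $\Theta_0=0$. The descent lemma gives

$$\Theta_k\le W_k\varphi^{\alpha/W_k}(Ux_{k-1})+a_k\langle y_k,U(s_k-x_{k-1})\rangle+\frac{a_k^2\|U\|^2D^2}{2\alpha}.$$

By Proposition 2.1,

$$\begin{aligned}W_k\varphi^{\alpha/W_k}(Ux_{k-1})&=(W_{k-1}+a_k)\big(\langle y_k,Ux_{k-1}\rangle-\varphi^*(y_k)\big)-\frac\alpha2\|y_k\|^2\\&\le\Theta_{k-1}+a_k\big(\langle y_k,Ux_{k-1}\rangle-\varphi^*(y_k)\big).\end{aligned}$$

Use $-\varphi^*(y_k)\le\varphi(Ux^\star)-\langle y_k,Ux^\star\rangle$ and sum over $k$. ∎

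**Lemma 4.2 (Error estimate).** *Assume (A.1)–(A.4) and (P.1). For $k$ in epoch $j$, let*

$$r_k=h(s_k)-h(x^\star)+\langle\nabla_j+p_k,s_k-x^\star\rangle.$$

*Then*

$$\operatorname{Err}(\hat x)\le4\kappa(1/N)+\frac{3GD}{\sqrt{N\ell}}+\frac1W\sum_ka_kr_k.$$

*Proof.* Put $X_j=x_{j\ell}$, and let $\bar s_j$ be the mean of the $s_k$ in epoch $j$. We have $W_kx_k=\sum_{i\le k}a_is_i$ and $W_{j\ell}=\ell j(j+1)/2$. Hence $X_j=X_{j-1}+\gamma(\bar s_j-X_{j-1})$ with $\gamma=2/(j+1)$. By (1) and convexity,

$$f(X_j)-f(x^\star)\le(1-\gamma)\big(f(X_{j-1})-f(x^\star)\big)+\gamma\langle\nabla_j,\bar s_j-x^\star\rangle+\gamma\kappa(\gamma).$$

Since $\gamma\ge1/N$, inequality (3) gives $j\kappa(\gamma)\le2N\kappa(1/N)$. Multiplying by $W_{j\ell}$ and summing,

$$W\big(f(\hat x)-f(x^\star)\big)\le\sum_ka_k\langle\nabla_{\lceil k/\ell\rceil},s_k-x^\star\rangle+4W\kappa(1/N).$$

Convexity also gives $Wh(\hat x)\le\sum_ka_kh(s_k)$.

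Next apply Lemma 4.1 with $(\varphi,U,\alpha)=(g,T,\beta)$ and with $(\iota_{\{b\}},A,1/\rho)$. The two vectors $U^*y_k$ add up to $p_k$. The two left-hand sides satisfy

$$Wg^{\beta/W}(T\hat x)\ge Wg(T\hat x)-\frac{\beta M^2}2,\qquad\frac{\rho W^2}2\|A\hat x-b\|^2\ge2\Lambda W\|A\hat x-b\|-\frac{2\Lambda^2}\rho.$$

Under (P.1), the remainder terms total $(M\|T\|+2\Lambda\|A\|)DS\le2GDS$. Finally,

$$\frac{S^2}{W^2}=\frac{2(2N+1)}{3\ell N(N+1)}\le\frac4{3N\ell}.$$

Add the estimates and divide by $W$. ∎

### 4.2 Upper bound under bounded variance

**Theorem 4.3.** *Assume (A.1)–(A.4), (P.1), (E.1) and (E.2). Use Rule I with $\eta=\sigma/\big(D\sqrt{B(1/\ell+1/N)}\big)$. Then*

$$\mathbb E\operatorname{Err}(\hat x)\le4\kappa(1/N)+\frac{3GD}{\sqrt{N\ell}}+2\sigma D\sqrt{\frac1{B\ell}+\frac1{BN}}+\frac1W\sum_ka_k\,\mathbb E\big[\lambda_k^s+D\|\lambda_k\|\big].$$

*Proof.* Fix an epoch $j$ and index its iterations by $t=1,\dots,\ell$. Put $e_t=\eta(u_t-v_j)$. Comparing $s_t$ with $x^\star$ in the LMO gives

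$$r_t\le-\langle e_t+\xi_j,s_t-x^\star\rangle+\lambda_t^s+D\|\lambda_t\|.$$

If $\sigma=0$, the inner product vanishes and Lemma 4.2 concludes the proof. Otherwise, write

$$s_t-x^\star=(s_t-u_t)+e_t/\eta+(v_j-x^\star).$$

We estimate the three contributions in turn.

First, $e_1=0$ and $e_{t+1}=e_t+\frac\eta\ell(s_t-u_t)$. Expanding $\|e_{t+1}+\xi_j\|^2$ and summing gives

$$-\frac1\ell\sum_t\langle e_t+\xi_j,s_t-u_t\rangle\le\frac{\|\xi_j\|^2}{2\eta}+\frac{\eta D^2}{2\ell}.$$

Second, the mean of the $e_t$ is $\eta(v_{j+1}-v_j)$. Young's and Jensen's inequalities give

$$-\frac1{\eta\ell}\sum_t\langle e_t+\xi_j,e_t\rangle\le\frac{\|\xi_j\|^2}{2\eta}-\frac\eta2\|v_{j+1}-v_j\|^2.$$

Third, with $\Delta_j=\|v_j-x^\star\|^2$,

$$-\frac1\ell\sum_t\langle e_t+\xi_j,v_j-x^\star\rangle=\frac\eta2\big(\Delta_j-\Delta_{j+1}+\|v_{j+1}-v_j\|^2\big)-\langle\xi_j,v_j-x^\star\rangle.$$

The point $v_j$ is fixed before the samples of epoch $j$ are drawn, so the last inner product has mean zero. Moreover $\mathbb E\|\xi_j\|^2\le\sigma^2/B$ and $\sum_jj(\Delta_j-\Delta_{j+1})\le ND^2$.

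Add the three estimates and average over epochs with weights $2j/(N(N+1))$. The expectation of the result is at most

$$\frac{\sigma^2}{B\eta}+\eta D^2\Big(\frac1\ell+\frac1N\Big).$$

Substitute $\eta$ and apply Lemma 4.2. ∎

The errors $\lambda_k$ and $\lambda_k^s$ enter only through a weighted average, so they do not accumulate.

### 4.3 Lower bounds

Rescaling $x$ leaves $\kappa$, $\sigma D$, $GD$ and the error unchanged. We therefore take $D=2$ when bounding $\mathcal E$.

The main instance is a chain of simplices, each with $R$ hidden vertices. To pass a simplex, a method must learn the orientation of all its vertices. This takes about $R$ LMO calls or about $\sigma^2/(R\varepsilon^2)$ samples.

**Parameters.** Fix $n,m\ge1$ and an integer $N$ with $1\le N\le(n\wedge m)+1$. Put

$$L=136N,\qquad R=32\lceil n/N\rceil,\qquad\delta=\frac1{16L^2R},\qquad d=\frac{7(n+m+1)LR}{\delta^2},$$

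and

$$(B,\varepsilon)=\begin{cases}\Big(\lfloor m/N\rfloor,\ \min\Big\{\dfrac{\kappa(1/N)}{408},\dfrac{\sigma N}{46\sqrt{nm}}\Big\}\Big)&\text{if }N\le n\wedge m,\\[3mm]\Big(0,\ \dfrac{\kappa(1/N)}{408}\Big)&\text{if }N=(n\wedge m)+1.\end{cases}\tag{4}$$

We may assume $\varepsilon>0$, since otherwise Proposition 4.7 below is trivial. In the first case $R+1\le65n/N$. Together with (3), this gives in both cases

$$3\varepsilon\le\kappa(1/L),\qquad32B(R+1)\varepsilon^2\le\sigma^2.\tag{5}$$

**The set.** Let $\mathcal H_p$ be the orthogonal sum of $LR$ copies of $\mathbb R^d$, indexed by $1\le i\le L$ and $1\le r\le R$. Choose a unit vector $u_{i,r}$ in each copy. We call $(u_{i,r})_r$ *level* $i$. Level 1 is deterministic. All other vectors are independent and uniform on their spheres. Put

$$\varrho_i=\delta(L-i),\qquad\mathcal C=\operatorname{conv}\bigcup_{i,r}\{x:\|x-u_{i,r}\|\le\varrho_i\},\qquad x_0=u_{1,1}.$$

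Take $h=\iota_{\mathcal C}$, $g=0$, $A=0$ and $b=0$. For a direction $z$, the *score* of $(i,r)$ is $\langle z,u_{i,r}\rangle-\varrho_i\|z\|$. The LMO selects the lexicographically first pair of least score and returns $u_{i,r}-\varrho_iz/\|z\|$, with $0/0=0$. This oracle is exact.

**The objective.** Define $\psi$ and $\chi_0$ by $\psi(0)=\chi_0(0)=0$ and

$$\psi'(t)=\varepsilon\min\{1,(Lt-1)_+\},\qquad\chi_0'(t)=\min\{1,(t-2)_+\}.$$

Then $\psi(t)\ge\varepsilon(t-2/L)_+$ and $\chi_0(t)\ge(t-3)_+$. With $\nu_i=\sum_{r=1}^Ru_{i,r}$ and $\chi(x)=\chi_0(\|x\|)$, let

$$f(x)=\sum_{i=1}^L\Big[\psi\big(\langle\nu_i,x\rangle-\chi(x)\big)+\varepsilon\chi(x)\Big].$$

The function $\chi$ prevents queries of large norm from detecting hidden levels.

**The noise.** Write $c_i(x)=\psi'(\langle\nu_i,x\rangle-\chi(x))\in[0,\varepsilon]$ and $u_{i,0}=-\nabla\chi(x)$. Then

$$\nabla f(x)=L\varepsilon\nabla\chi(x)+\sum_{i=1}^Lc_i(x)\sum_{r=0}^Ru_{i,r}.$$

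Call level $i$ *active* at $x$ if

$$\sum_{r=1}^R|\langle u_{i,r},x\rangle|-\chi(x)>1/L.$$

An inactive level has $c_i(x)=0$. If no level is active, a sample equals $\nabla f(x)$. Otherwise let $i$ be the highest active level. The sample is then

$$\nabla f(x)+\frac\sigma{\sqrt{R+1}}\sum_{r=0}^R\omega_ru_{i,r},$$

where the $\omega_r$ are fresh independent standard Gaussian variables.

**Lemma 4.4.** *Every realization satisfies (A.1)–(A.4), and it satisfies (E.1) and (E.2) on the whole space. Moreover $\min_{\mathcal C}f=0$, and each $x\in\mathcal C$ has $\|x\|<2$ and $\sum_i\langle\nu_i,x\rangle\ge7/8$.*

*Proof.* A point of $\mathcal C$ is a convex combination of the $u_{i,r}$ with $r\ge1$, plus a vector $e$ with $\|e\|\le\delta L\le1/16$. So the diameter of $\mathcal C$ is at most 2, its points have norm less than 2, and $\chi$ vanishes near $\mathcal C$. Since $\sum_i|\langle\nu_i,e\rangle|\le\sqrt{LR}\,\delta L\le1/8$, every $x\in\mathcal C$ satisfies

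$$\sum_i\langle\nu_i,x\rangle\ge\frac78,\qquad\sum_i|\langle\nu_i,x\rangle|\le\frac98.$$

The map $(t,c)\mapsto\psi(t-c)+\varepsilon c$ is convex, and it is nondecreasing in $c$ because $\psi'\le\varepsilon$. Hence $f$ is convex. It is also differentiable and nonnegative, and it vanishes at $\frac1L\sum_iu_{i,1}\in\mathcal C$.

For $x,s\in\mathcal C$, put $t_i=\langle\nu_i,s-x\rangle$, so that $\sum_i|t_i|\le9/4$. The derivative $\psi'$ is $\varepsilon L$-Lipschitz with values in $[0,\varepsilon]$. The linearization error in (1) is therefore at most

$$\varepsilon\sum_i\min\Big\{\frac{L\gamma^2t_i^2}2,\ \gamma|t_i|\Big\}\le3\varepsilon\gamma\min\{L\gamma,1\}\le\gamma\kappa(\gamma),$$

by (3) and (5). Finally, the noise is centered, and its variance is at most $\sigma^2$ because $\|\nabla\chi\|\le1$. ∎

**The truncated run.** Fix a method. Say that a direction $z$ *clears* level $i$ if $\langle z,u_{i,r}\rangle>0$ for all $1\le r\le R$. We run the method against modified oracles that keep a *stage* counter $i$, initially 2.

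- A gradient query is answered as if all levels above $i$ were inactive.
- On an LMO query $z$, the counter increases for as long as $i<L$ and $z$ clears level $i$. The answer is then computed from levels $1,\dots,i$ only.

Each query is charged to the stage in which it is answered. We regard the output as one last query, charged to the final stage. The true and truncated runs use the same seed and the same Gaussian variables.

**Lemma 4.5.** *With probability at least $6/7$, every query $v$ of the truncated run, charged to a stage $i$, satisfies*

$$|\langle v,u_{l,r}\rangle|\le\delta\|v\|\qquad(l>i,\ 1\le r\le R).\tag{6}$$

*On this event the true and truncated runs coincide.*

*Proof.* Consider the event that the $t$-th query is charged to stage $i$. This event, and the query on this event, depend only on levels $1,\dots,i$, the seed and the Gaussian variables. They are thus independent of $u_{l,r}$ for $l>i$. For fixed $v$ we have $\mathbb E\langle v,u_{l,r}\rangle^2\le\|v\|^2/d$. By Chebyshev's inequality and a union bound, (6) fails with probability at most $(n+m+1)LR/(d\delta^2)=1/7$.

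Now assume (6). At a gradient query $x$ charged to stage $i$, each level $l>i$ satisfies

$$\sum_{r=1}^R|\langle u_{l,r},x\rangle|-\chi(x)\le R\delta\|x\|-(\|x\|-3)_+\le3R\delta\le\frac1L.$$

So these levels are indeed inactive.

An LMO query $z$ charged to a stage $i<L$ does not clear level $i$. Some pair in that level therefore has score at most $-\varrho_i\|z\|$. Every pair in a higher level has score at least $-(\delta+\varrho_{i+1})\|z\|=-\varrho_i\|z\|$, so it is not selected. The runs coincide by induction on the queries. ∎

Call a stage *cheap* if its level is cleared after at most $R/4$ LMO queries and at most $B$ gradient queries have been charged to it.

**Lemma 4.6 (Stage estimate).** *Each stage $i$ with $2\le i<L$ is cheap with probability at most $1/2$.*

*Proof.* Condition on the stage being reached, on the history up to that moment, on the seed and on the levels below $i$. All of these are independent of level $i$. Condition also on the lines $\mathbb Ru_{i,r}$. We can then write $u_{i,r}=\theta_re_r$, where the $e_r$ are fixed and the $\theta_r$ are independent uniform signs.

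*Information in a sample.* Whether level $i$ is active at $x$ does not depend on $\theta$. If it is inactive, the answer does not depend on $\theta$ either. If it is active, the answer is a vector that does not depend on $\theta$, plus $Y_0u_{i,0}+\sum_{r\ge1}Y_re_r$. Given $\theta$ and the past,

$$Y\sim\mathcal N\Big(c_i(x)\,(1,\theta_1,\dots,\theta_R),\ \frac{\sigma^2}{R+1}I\Big).\tag{7}$$

*Information in an LMO call.* Given $z$, expose the signs not yet exposed, in decreasing order of $|\langle z,e_r\rangle|$, breaking ties by increasing $r$. Stop at the first $r$ with $\theta_r\langle z,e_r\rangle\le0$, and call this a *miss*.

After a miss, $z$ does not clear the level. Moreover no unexposed pair can be selected: its score is at least that of $(i,r)$, and in case of equality its index is larger. If there is no miss, all signs are exposed. In either case the exposed signs determine whether the stage ends and, if it does not, the answer.

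Each LMO query charged to the stage causes at most one miss. A clearing query causes none and exposes all remaining signs. Hence, on the event $E$ that the stage is cheap, all $R$ signs are exposed with at most $R/4$ misses.

*Change of measure.* Stop the process when the stage ends, when the method stops, or when it requests a $(B+1)$-th sample in this stage. Let $P$ be the joint law of $\theta$ and the stopped history, including the vectors $Y$. Let $Q$ be the corresponding law when the mean in (7) is replaced by zero.

If $B=0$, then $P=Q$. Otherwise $\sigma>0$, and the chain rule with (5) gives

$$\mathrm{KL}(P\|Q)\le\frac{B(R+1)^2\varepsilon^2}{2\sigma^2}\le\frac{R+1}{64}\le\frac R{32}.$$

This bound uses only $0\le c_i(x)\le\varepsilon$, so the dependence of $c_i(x)$ on $\theta$ is harmless.

Under $Q$ the samples carry no information about $\theta$. Each exposure is therefore a miss with conditional probability at least $1/2$. Count signs that are never exposed as misses. The Azuma–Hoeffding inequality then gives $Q(E)\le e^{-R/8}$. Since $R\ge32$, Lemma 2.2 yields

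$$P(E)\le\frac8R\Big(\frac R{32}+\log2\Big)<\frac12.\qquad∎$$

**Proposition 4.7.** *For $D=2$ and $\varepsilon$ as in (4), $\mathcal E(n,m)\ge\varepsilon/7$.*

*Proof.* At most $N$ stages are charged more than $R/4$ LMO queries.

Likewise, at most $N$ stages are charged more than $B$ samples. In the first case of (4), this follows from $B+1>m/N$. In the second case, every stage after the initial one that contains a sample began by answering an LMO query. So at most $\min\{m,n+1\}\le N$ stages contain a sample.

If all the stages $2,\dots,16N+1$ are completed, at least $14N$ of them must be cheap. By Lemma 4.6, the expected number of cheap stages among them is at most $8N$. By Markov's inequality, they are all completed with probability at most $4/7$.

Thus, with probability at least $2/7$, the event of Lemma 4.5 holds and the final stage satisfies $i\le17N=L/8$. On this event, either $\hat x\notin\mathcal C$ and the error is infinite, or Lemma 4.4 and (6) give

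$$\sum_{l\le i}\langle\nu_l,\hat x\rangle\ge\frac78-2LR\delta\ge\frac34.$$

In the latter case $\operatorname{Err}(\hat x)=f(\hat x)\ge\varepsilon(3/4-2i/L)\ge\varepsilon/2$. The expected error, averaged over the random instance, is therefore at least $\varepsilon/7$. ∎

The two remaining terms of (2) have short proofs.

**Proposition 4.8.** *Let $\mathcal C$ be any nonempty weakly compact convex set, and let $V$ be centered Gaussian. Consider linear objectives on $\mathcal C$ with noise distributed as $V$. Every method with $m$ samples has worst-case expected error at least $w_m/4$, even if it knows $\mathcal C$.*

*Proof.* Let $f=\langle\theta,\cdot\rangle$ with $\theta=V_0/\sqrt m$, where $V_0$ is a further independent copy of $V$. The samples are $\theta+V_i$ for $1\le i\le m$. Put $\bar V=\frac1m\sum_{i=1}^mV_i$.

The vector $\theta-\bar V$ is jointly Gaussian with the samples and uncorrelated with each of them. It is therefore independent of the output. The vector $\frac12(\theta+\bar V)$ has the law of $\bar V/\sqrt2$. For an output in $\mathcal C$, it follows that

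$$\mathbb E\langle\theta,\hat x\rangle=\mathbb E\big\langle\tfrac12(\theta+\bar V),\hat x\big\rangle\ge-w_m/\sqrt2.$$

On the other hand, $\mathbb E\min_{\mathcal C}f=-w_m$. The claim follows from $1-1/\sqrt2>1/4$. ∎

**Proposition 4.9.** *For $D=2$ and every $\sigma\ge0$, $\mathcal E(n,m)\ge G/\sqrt{n+1}$.*

*Proof.* We add a hidden coordinate to the sparsity argument of [7, 9]. Let $q=2(n+1)$, and let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. Take $t_1=0$ and independent $t_2,\dots,t_q$ uniform on $[0,1]$. Set

$$\mathcal C=\operatorname{conv}\{(e_i,t_i):i\le q\},\qquad x_0=(e_1,0),\qquad A(y,t)=y,\qquad b=(1/q,\dots,1/q).$$

Take $f=g=0$, $h=\iota_{\mathcal C}$, $M=0$, $\Lambda=G$ and no noise. The LMO returns the first minimizing vertex.

Fix the seed and a possible sequence $I$ of returned indices. If the method is fed the corresponding vertices, its output $(y,t)$ depends only on $(t_i)_{i\in I}$. Membership in $\mathcal C$ requires $t=\sum_iy_it_i$. This has conditional probability zero if $y_i\ne0$ for some $i\notin I\cup\{1\}$.

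There are finitely many sequences $I$. So almost surely the output is outside $\mathcal C$, or $y$ has at least $q/2$ zero coordinates. In the second case $\operatorname{Err}(\hat x)=2G\|y-b\|\ge2G/\sqrt{2q}=G/\sqrt{n+1}$. ∎

### 4.4 Optimality

**Theorem 4.10 (Minimax error).** *There is a universal constant $c>0$ such that, for every modulus $\kappa$, all $D>0$ and $G,\sigma\ge0$, and all $n,m\ge1$,*

$$c\,\mathcal R(n,m)\le\mathcal E(n,m)\le5\,\mathcal R(n,m).$$

*Algorithm 1 with exact Rule I attains the upper bound. The lower bound uses instances of dimension polynomial in $n$ and $m$.*

*Proof.* Let $N$ attain the minimum in (2). Take $\ell=\lfloor n/N\rfloor\ge n/(2N)$ and $B=\lfloor m/N\rfloor\ge m/(2N)$. Theorem 4.3 gives the upper bound.

For the lower bound, let $\gtrsim$ hide universal constants. Proposition 4.9 gives $\mathcal E\gtrsim GD/\sqrt n$. Proposition 4.8, with $\mathcal C=[-D/2,D/2]$ and $V\sim\mathcal N(0,\sigma^2)$, gives $\mathcal E\gtrsim\sigma D/\sqrt m$.

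Put $\bar N=n\wedge m$ and $\alpha=\sigma D/\sqrt{nm}$. Proposition 4.7 and (3) give

$$\mathcal E\gtrsim\kappa(1/\bar N),\qquad\mathcal E\gtrsim\min\{\kappa(1/N),\alpha N\}\quad(1\le N\le\bar N).\tag{8}$$

Let $\mathcal M$ be the minimum in (2). If $\alpha\bar N\le\kappa(1/\bar N)$, then $\mathcal M\le2\kappa(1/\bar N)\lesssim\mathcal E$. Otherwise let $N$ be the least integer with $\alpha N>\kappa(1/N)$, so that $\mathcal M\le2\alpha N$. There are two cases.

- If $N=1$, then $\mathcal M\le2\sigma D/\sqrt m\lesssim\mathcal E$.
- If $N\ge2$, then (8) at $N-1$ gives $\mathcal E\gtrsim\alpha(N-1)\ge\mathcal M/4$.

Each of the three terms of $\mathcal R$ is thus at most a universal multiple of $\mathcal E$. ∎

**Corollary 4.11.** *Let $\varepsilon>0$, and suppose there is a least integer $N_\varepsilon\ge1$ with $\kappa(1/N_\varepsilon)\le\varepsilon$. The conditions*

$$n\ge\max\Big\{N_\varepsilon,\frac{G^2D^2}{\varepsilon^2}\Big\},\qquad m\ge\max\Big\{N_\varepsilon,\frac{\sigma^2D^2}{\varepsilon^2}\Big\},\qquad nm\ge N_\varepsilon^2\,\frac{\sigma^2D^2}{\varepsilon^2}$$

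*are necessary for $\mathcal E(n,m)\le c\varepsilon$ and sufficient for $\mathcal E(n,m)\le20\varepsilon$.*

*Proof.* They follow from $\mathcal R\le\varepsilon$, and they imply $\mathcal R\le4\varepsilon$. ∎

There is no conflict with sliding [10]. On the main hard instance, $\nabla f$ has Lipschitz constant $\varepsilon LR\ge\varepsilon n$ on $\mathcal C$. The guarantee of sliding after $n$ LMO calls is then no better than order $\varepsilon$.

### 4.5 Simulated noise

The hard instance puts its noise in directions that the method does not know in advance. We now show that an envelope which can be simulated removes the product condition.

**Theorem 4.12.** *Assume (A.1)–(A.4), (P.1), (E.1) and (E.3), and let $1\le n\le m$. Use Rule II with $N=n$, $\ell=1$ and $B=\lfloor m/n\rfloor$. Then*

$$\mathbb E\operatorname{Err}(\hat x)\le4\kappa(1/n)+\frac{3GD}{\sqrt n}+12\,w_m.$$

*Proof.* Here $a_k=k$. For $0\le k\le n$, define

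$$q_k(z)=\min_{s\in\mathcal C}\big\{W_k\big(h(s)-h(x^\star)\big)+\langle z,s-x^\star\rangle\big\},\qquad Q_k(z)=\mathbb E\,q_k(z+P).$$

Both functions are concave, $D$-Lipschitz and nonpositive. For $k\ge1$, the vector $\operatorname{lmo}(z/W_k)-x^\star$ is a supergradient of $q_k$ at $z$.

By convexity and (1) with $\gamma=1$, both $f(x)$ and $\langle\nabla f(x),s-x\rangle$ are bounded for $x,s\in\mathcal C$. The $p_k$ are bounded too, so the expectations below are finite.

*Step 1: the observed losses.* Put $\hat r_k=h(s_k)-h(x^\star)+\langle z_k,s_k-x^\star\rangle$. The point $s_k$ attains $q_k(Z_k+P_k)$ and is admissible in the definition of $q_{k-1}$. Hence

$$a_k\hat r_k\le q_k(Z_k+P_k)-q_{k-1}(Z_{k-1}+P_k).$$

The vector $P_k$ is independent of $(Z_{k-1},Z_k)$. Taking expectations and summing,

$$\mathbb E\sum_ka_k\hat r_k\le\mathbb EQ_n(Z_n)-Q_0(0)\le\frac{2nm}Bw_m\le4n^2w_m.\tag{9}$$

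*Step 2: comparison with the envelope.* We have $r_k=\hat r_k-\langle\xi_k,s_k-x^\star\rangle$. Condition on the history before iteration $k$, which determines $Y=Z_k-a_k\xi_k$. The supergradient inequality gives

$$-a_k\langle\xi_k,s_k-x^\star\rangle\le q_k(Y+a_k\xi_k+P_k)-q_k(Y+2a_k\xi_k+P_k).$$

By Jensen's inequality, the first term on the right has expectation at most $Q_k(Y)$.

For the second, use (E.3) to replace the $B$ independent errors in $\xi_k$, one at a time, by copies of $V$. This can only decrease the expectation of the concave function $Q_k$. Then increase the factor $2a_k$ to $2n$. This also cannot increase the expectation, because for centered $X$ the function $t\mapsto\mathbb EQ_k(Y+tX)$ is concave and maximal at $0$. With $P'=\frac{2n}B\sum_{i=m+1}^{m+B}V_i$, we obtain

$$-a_k\,\mathbb E\langle\xi_k,s_k-x^\star\rangle\le\mathbb E\big[q_k(Y+P)-q_k(Y+P+P')\big].\tag{10}$$

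*Step 3: exchangeability.* Let $s'=\operatorname{lmo}((Y+P+P')/W_k)$. By the supergradient inequality, the right side of (10) is at most $-\mathbb E\langle P',s'-x^\star\rangle$. The point $s'$ depends on $V_1,\dots,V_{m+B}$ only through their sum. So all the $V_i$ have the same expected inner product with $s'-x^\star$, and

$$-\mathbb E\langle P',s'-x^\star\rangle=-2n\,\mathbb E\Big\langle\frac1{m+B}\sum_{i=1}^{m+B}V_i,\ s'-x^\star\Big\rangle\le2n\,w_{m+B}\le2n\,w_m.$$

Summing over $k$ and adding (9) gives $\mathbb E\sum_ka_kr_k\le6n^2w_m$. Since $W\ge n^2/2$, Lemma 4.2 completes the proof. ∎

**Corollary 4.13.** *Let $1\le n\le m$.*

*(i) Fix any nonempty weakly compact convex set $\mathcal C$ and any centered Gaussian vector $V$. Consider minimizing over $\mathcal C$ the convex functions that satisfy (A.2), with noise having the known law of $V$. The minimax expected error lies between $w_m/4$ and $4\kappa(1/n)+12w_m$.*

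*(ii) Over all instances satisfying (A.1)–(A.4), (E.1) and (E.3) with $\mathbb E\|V\|^2\le\sigma^2$, the minimax expected error is within universal constants of*

$$\kappa(1/n)+\frac{GD}{\sqrt n}+\frac{\sigma D}{\sqrt m}.$$

*Proof.* The upper bounds follow from Theorem 4.12. Proposition 4.8 gives the lower bound in (i) and the last term in (ii). The other two terms follow from Theorem 4.10 with $\sigma=0$, since every $V$ is an envelope of the zero vector. ∎

## 5 Stochastic Examples

In Sections 5.1 and 5.2 we take $\kappa(\gamma)=K\gamma^\tau$ with $0<\tau\le1$, and we fix $K,\sigma,D>0$ and $G\ge0$.

### 5.1 Increasing batch size

In [16], batches of order $(\gamma_k/\zeta(\gamma_k))^2$, that is $\kappa(\gamma_k)^{-2}$, are shown to suffice for convergence. Batches of this order at $\gamma=1/n$ are necessary for any method that keeps the deterministic Frank–Wolfe rate on the whole class.

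Indeed, suppose $G=0$ and $\mathcal E(n,m)=O(\kappa(1/n))$. By Theorem 4.10, the minimizer $N$ in (2) must be of order $n$. Hence

$$\frac mn=\Omega\Big(\frac{\sigma^2D^2}{\kappa(1/n)^2}\Big).$$

For $\tau=1$, the $\varepsilon^{-3}$ samples of mini-batch Frank–Wolfe are thus optimal among methods with $O(\varepsilon^{-1})$ LMO calls. More generally, the optimal pairs have orders $(n,m)=(\varepsilon^{-1-a},\varepsilon^{-3+a})$ for $0\le a\le1$.

### 5.2 One sample per linear minimization

For $n=m=k$, Theorem 4.10 gives the minimax rate $k^{-\tau/(1+\tau)}$. With a square-integrable envelope that can be simulated, the rate improves to $k^{-\min\{\tau,1/2\}}$.

Both upper bounds apply when $\nabla f$ is $\tau$-Hölder, and they control feasibility as well as the objective. For that case, the averaged-gradient analysis of [16] gives $k^{-b}$ for the Lagrangian gap and $k^{-b/2}$ for feasibility, with $b<\tau/(3+\tau)$. Those rates are ergodic and almost sure, whereas ours hold in expectation for a prescribed budget. Our lower bound concerns the whole curvature class, not its Hölder subclass.

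### 5.3 Envelopes

**Gaussian noise.** Suppose the noise at $x$ is Gaussian with covariance $\Sigma(x)\preceq\Sigma$, for a known trace-class operator $\Sigma$. Then $V\sim\mathcal N(0,\Sigma)$ is an envelope, by Jensen's inequality. Rule II needs one Gaussian draw per iteration. On the $\ell^1$ ball of $\mathbb R^d$ with $\Sigma=I$, we get $w_m\le\sqrt{2\log(2d)/m}$, whereas $\sigma D/\sqrt m=2\sqrt{d/m}$.

**Sub-Gaussian noise.** By [18], there is a universal constant $c_0$ with the following property. If a random vector $\xi\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$, then $c_0$ times a standard Gaussian vector dominates $\xi$ in the convex order. A known sub-Gaussian covariance proxy therefore suffices for (E.3) in finite dimension.

**Linear prediction and coordinate sampling.** Suppose a sample has the form $Y=\vartheta a$ with $|\vartheta|\le1$, where $a$ is integrable and its law does not depend on $x$. Let $Y'$ be an independent copy of $Y$ and $\epsilon$ an independent uniform sign. For convex Lipschitz $\varphi$, symmetrization gives

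$$\mathbb E\varphi(Y-\mathbb EY)\le\mathbb E\varphi\big(\epsilon(Y-Y')\big)\le\mathbb E\varphi(2\epsilon Y)\le\mathbb E\varphi(2\epsilon a).$$

So $V=2\epsilon a$ is an envelope, and $w_m$ is twice the Rademacher complexity of $\mathcal C$. For linear prediction with a 1-Lipschitz loss, $V$ can be drawn from unlabeled data, at the cost of $m$ draws per iteration. For the coordinate sampling used in the experiments of [16], a bound on the partial derivatives over $\mathcal C$ is enough.

## 6 Conclusion

Under a curvature bound and bounded variance, the dimension-free minimax error for $(\mathscr P)$ is given by (2). The tension between batch size and iteration count seen in [16] therefore belongs to the problem class. For $n\le m$, it disappears when the method can simulate an envelope of the noise.

Our analysis does not address almost sure rates or the convergence of multipliers. It also leaves open whether the product condition persists when the noise has an unknown law that does not depend on the query point.
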